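\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Succ}{\mathrm{Succ}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Pur}{\mathrm{Pur}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\conv}{\big(W^{\otimes n}\to T^{\otimes\lceil rn\rceil}\big)}

\title{A short proof of the strong converse exponent\\ of channel interconversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oufkir, Yao and Berta [arXiv:2509.15200] determined the strong converse exponent for converting one noisy channel into another. Their formulas cover finite classical channels under the total variation distance, the purified distance and R\'enyi measures of order in $(0,1)$, and finite-dimensional classical-quantum channels under the purified distance. The parties share entanglement or non-signaling correlations, and shared randomness suffices for a classical target. We prove all of these formulas by one short argument. Its main step extracts a channel code from a single extremal measurement, following an idea of Pisier. The code carries the index produced by rejection sampling, and a greedy choice of parameters across blocks handles the worst-case input. Apart from textbook matrix inequalities, we use only data processing and the additivity of R\'enyi capacities. No coding theorem, change of measure, method of types or continuity bound is needed.
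\end{abstract}

\section{Overview}

\paragraph{Introduction.}
Shannon's coding theorem and the reverse Shannon theorem of Bennett et al.~\cite{BSST} together show that, with free shared randomness, a channel $W$ can imitate a channel $T$ at any rate below the ratio of their capacities. At higher rates, the distance between the imitation and the target tends to one exponentially fast. The best possible exponent of this convergence is the \emph{strong converse exponent}.

Oufkir, Yao and Berta~\cite{OYB} expressed this exponent through a difference of two R\'enyi capacities. Their converse is short. Their achievability proof passes through auxiliary channels and a refined first-order conversion theorem, and it needs further arguments for each distance and for quantum outputs. The purpose of this paper is to replace it by an elementary construction that serves all cases.

\paragraph{Overview of results.}
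Let $W$ and $T$ be classical-quantum channels with finite input alphabets and finite-dimensional outputs, and let $r\ge0$. Write $I_t$ for the sandwiched R\'enyi capacity, which is the usual R\'enyi capacity for a classical channel, and set
\begin{equation}\label{eq:E}
E_\alpha=\sup_{1<p<1/\alpha}\frac{1-\alpha p}{p}
\Big(r\,I_{\alpha p}(T)-I_{\frac{(1-\alpha)p}{p-1}}(W)\Big).
\end{equation}
Theorem~\ref{thm:main} states that the strong converse exponent of $W^{\otimes n}\to T^{\otimes\lceil rn\rceil}$ equals
\begin{itemize}
\item $2E_{1/2}$ under the purified distance;
\item $\sup_{0<\alpha<1}E_\alpha$ under the total variation distance, if $T$ is classical;
\item $E_\alpha/(1-\alpha)$ under the R\'enyi measure of order $\alpha$, for $\alpha\in[\frac12,1)$ in general and for all $\alpha\in(0,1)$ if $T$ is classical.
\end{itemize}
This holds with entanglement or non-signaling assistance, and also with shared randomness if $T$ is classical. The statement contains Theorems~3, 4 and~12 of~\cite{OYB} in full. The few additional cases, such as a quantum target with $\frac12<\alpha<1$, are by-products. Our contribution is the proof.

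\paragraph{Technical challenges.}
Achievability poses two problems. First, one needs codes for $W$ whose success probability has the right order even when it is exponentially small. Second, formula~\eqref{eq:E} optimizes over a parameter, whereas a single protocol must meet the resulting bound on every input string. In~\cite{OYB}, the first problem is solved by converting auxiliary channels with very small error and then changing measure. The second is solved by types, variational formulas and a series of minimax exchanges.

\paragraph{Technical contributions.}
We work with $W$ and $T$ directly, in three steps.
\begin{enumerate}
\item Take the measurement $(\Gamma_x)$ that maximizes $\sum_x(\Tr W_x\Gamma_x)^q$, where $q=\beta/(\beta-1)$ and $\beta>1$. One perturbation of this measurement shows that it contains a code with $M$ messages and success probability $\eta$ such that $\eta M^{1/q}\ge e^{I_\beta(W)/q}$, up to a factor polylogarithmic in the dimensions.
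\item Use this code to send the index found by rejection sampling. On input $s$, the output then dominates a multiple of a normalized projection that captures the largest contribution to a R\'enyi divergence of $T_s$. This one operator inequality controls all three error measures.
\item The protocol has three logarithmic costs, which add over blocks. For every parameter in~\eqref{eq:E}, the first two steps bound one weighted average of these costs. A greedy choice of the parameter for each block then bounds all the relevant averages at once. The parties guess the greedy choices, at negligible cost.
\end{enumerate}
Table~\ref{tab:compare} compares the two proofs.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{3.1cm}|p{6.6cm}|p{4.9cm}}
\hline
& \textbf{Proof in \cite{OYB}} & \textbf{This proof}\\
\hline
Coding & Random coding exponent and Taylor expansion for an auxiliary channel & One extremal measurement\\
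Simulation & Non-signaling smoothing of an auxiliary channel, then rounding & Rejection sampling of a normalized projection\\
Error analysis & Change of measure, continuity bounds, smooth max-divergence & The operator inequality~\eqref{eq:dom}\\
Worst-case input and final formula & Types, variational formulas, repeated minimax exchanges & Greedy choice over blocks\\
Quantum outputs & Second stage with log-Euclidean divergences and universal symmetric states & Same argument as for classical outputs\\
\hline
\end{tabular}
\caption{Ingredients of the two achievability proofs.}
\label{tab:compare}
\end{table}

\paragraph{Related results.}
The closest work is~\cite{OYB}, and our converse is a condensed form of its argument by H\"older's inequality and data processing. Another proof of the classical data processing step appears in~\cite{SHT}. For a noiseless target the exponent is due to~\cite{Arimoto,DK,MO}, and for a noiseless resource to~\cite{OCCB,LLY,OYBsim}. Lin, Li and Li~\cite{LLL} recently treated the simulation of general quantum channels from noiseless communication. They also combine single-block moment bounds over many blocks. We use none of these exponent theorems.

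Several of our tools are borrowed. The extremal argument in step~1 adapts Pisier's factorization of $(q,1)$-summing operators~\cite{Pisier}; summing norms were linked to channel capacities by Junge and Palazuelos~\cite{JP}. Rejection sampling from shared entanglement appears in~\cite{JRS}, and its multiplicative guarantee is exploited in~\cite{OFB}. Rounding eigenvalues before pinching is a standard device~\cite{TH}. The greedy rule in step~3 is Blackwell's approachability strategy~\cite{Blackwell}. Each of these is proved below in the form we need.

\paragraph{Outline.}
Sections~\ref{sec:prel} and~\ref{sec:problem} fix the notation and the task. Section~\ref{sec:main} states the theorem and proves the converse and then achievability. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app:lemmas} proves two elementary lemmas.

\section{Preliminaries}\label{sec:prel}

\paragraph{Notation.}
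Alphabets are finite, Hilbert spaces are finite-dimensional, and $|Y|$ is the dimension of a system $Y$. Logarithms are natural unless a base is shown. A classical-quantum channel is a family $W=(W_x)_{x\in\cX}$ of states on a system $Y$. We identify probability distributions with diagonal states, so a classical channel is one with diagonal outputs.

Let $\|A\|_u=(\Tr|A|^u)^{1/u}$. For $t\in(0,1)\cup(1,\infty)$ define
\begin{gather*}
Q_t(\rho\|\sigma)=\Tr\big(\sigma^{\frac{1-t}{2t}}\rho\,\sigma^{\frac{1-t}{2t}}\big)^t
=\big\|\rho^{\frac12}\sigma^{\frac{1-t}{2t}}\big\|_{2t}^{2t},\\
D_t(\rho\|\sigma)=\frac{\log Q_t(\rho\|\sigma)}{t-1},\qquad
I_t(W)=\inf_{\sigma\text{ state}}\max_x D_t(W_x\|\sigma).
\end{gather*}
Powers are taken on the support, and $Q_t=\infty$ if $t>1$ and the support of $\rho$ is not contained in that of $\sigma$. For a classical channel the infimum is over diagonal $\sigma$. When $t\ge\frac12$ this restriction changes nothing, by data processing under dephasing.

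\begin{proposition}[Standard facts]\label{prop:facts}
In (i)--(iii), assume that $t\ge\frac12$ or that all states and channels are classical.
\begin{enumerate}
\item[(i)] Data processing~\cite{FL,vEH}: $D_t(\mathcal N(\rho)\|\mathcal N(\sigma))\le D_t(\rho\|\sigma)$ for every channel $\mathcal N$.
\item[(ii)] Additivity: $I_t(W^{\otimes n})=nI_t(W)$.
\item[(iii)] If $t<1$, $c>0$ and $\sigma'\ge c\sigma$, then $Q_t(\rho\|\sigma')\ge c^{1-t}Q_t(\rho\|\sigma)$.
\item[(iv)] If $0\le A\le B$, then $\Tr A^t\le\Tr B^t$ for all $t>0$~\cite{Bhatia}.
\item[(v)] Pinching~\cite{Hayashi}: if $P_1,\dots,P_l$ are projections summing to the identity, then $\rho\le l\sum_iP_i\rho P_i$.
\item[(vi)] H\"older~\cite{Bhatia}: $\|AB\|_u\le\|A\|_v\|B\|_w$ for $u,v,w>0$ with $1/u=1/v+1/w$.
\item[(vii)] Araki--Lieb--Thirring~\cite{Araki}: $\|A^\nu B^\nu\|_u\le\|AB\|_{\nu u}^\nu$ for $A,B\ge0$, $u>0$ and $0<\nu\le1$. For commuting $A,B$, equality holds for all $\nu>0$.
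\end{enumerate}
\end{proposition}

For (ii), recall that $I_t(W)=\sup_P\inf_\sigma D_t(\sum_xP(x)\proj{x}\otimes W_x\,\|\,P\otimes\sigma)$ by \cite[Prop.~1]{Csiszar} and \cite[Prop.~4.2]{MO}, and that the inner infimum is additive on product states~\cite{Sibson,HT}. A product $P$ in this formula gives ``$\ge$'', and a product $\sigma$ in our definition gives ``$\le$''. Item (iii) follows from $Q_t(\rho\|\sigma)=\Tr(\rho^{1/2}\sigma^{(1-t)/t}\rho^{1/2})^t$, item (iv), and the operator monotonicity of powers in $(0,1]$; for distributions it is immediate. We also note that $0\le I_t(W)\le\log|Y|$, by (i) and by taking $\sigma$ maximally mixed.

Finally, the bound $\sum_{j\le d}1/j\le1+\log_2d$ gives
\begin{equation}\label{eq:harmonic}
\sum_{j=1}^d y_j\le(1+\log_2d)\max_j\,j\,y_j\qquad\text{for }y_1,\dots,y_d\ge0.
\end{equation}

\section{Problem formulation}\label{sec:problem}

\paragraph{Conversion schemes.}
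The resource is $W=(W_x)_{x\in\cX}$ with output $Y$, and the target is $T=(T_s)_{s\in\cS}$ with output $Z$. Alice receives $s$ and chooses an input to $W$. Bob processes the output of $W$ into a state $T'_s$ on $Z$. When we say that \emph{$T$ is classical}, we regard $Z$ as a classical register, so all states on $Z$, including $T'_s$, are diagonal.

The parties may share randomness (SR) or an entangled state (EA). More generally, they may use a non-signaling (NS) box. This is a channel $\Lambda$ from $SY$ to $XZ$ whose $X$-marginal ignores the input $Y$ and whose $Z$-marginal ignores the input $S$. The completely positive maps $\Lambda_{x|s}=\langle x|\Lambda(\proj{s}\otimes\cdot\,)|x\rangle$ from $Y$ to $Z$ then satisfy
\begin{equation}\label{eq:NS}
\Tr\Lambda_{x|s}(\rho)=P(x|s)\Tr\rho,\qquad
\sum_x\Lambda_{x|s}=\mathcal D,\qquad
T'_s=\sum_x\Lambda_{x|s}(W_x),
\end{equation}
where $P$ is a conditional distribution and the channel $\mathcal D$ does not depend on $s$. We have $\mathrm{SR}\subseteq\mathrm{EA}\subseteq\mathrm{NS}$.

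\paragraph{Performance.}
For a class $\cA$ of schemes, let
\[
\Succ^{\cA}_{\mathrm{dist}}(W\to T)=\sup_{\text{schemes in }\cA}\ \min_s\big(1-\mathrm{dist}(T_s,T'_s)\big).
\]
We consider the R\'enyi measure $\mathtt d_\alpha=1-e^{-D_\alpha}$, the purified distance $\Pur=(1-Q_{1/2}^2)^{1/2}$ and, for distributions, the total variation distance $\TV(\rho,\sigma)=1-\sum_z\min\{\rho(z),\sigma(z)\}$. For $0<\alpha<1$ they obey
\begin{equation}\label{eq:dist}
1-\mathtt d_\alpha=Q_\alpha^{1/(1-\alpha)},\qquad
\tfrac12Q_{1/2}^2\le1-\Pur\le Q_{1/2}^2,\qquad
1-\TV\le Q_\alpha.
\end{equation}

For quantum outputs, \cite{OYB} takes the worst case of $\Pur$ over inputs entangled with a reference $R$. This gives the same optimal performance. Indeed, Alice may begin by measuring $s$. The ideal and actual outputs then have the form $\sum_s\mu(s)\rho_R^s\otimes T_s$ and $\sum_s\mu(s)\rho_R^s\otimes T'_s$ for a distribution $\mu$. By data processing (discarding a copy of $s$), their $Q_{1/2}$ is at least $\sum_s\mu(s)Q_{1/2}(T_s\|T'_s)$. Hence some classical input is a worst case.

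\section{Classical and classical-quantum channels}\label{sec:main}

Call an order $\alpha\in(0,1)$ \emph{admissible} if $\alpha\ge\frac12$ or $T$ is classical.

\begin{theorem}\label{thm:main}
Let $W$ and $T$ be classical-quantum channels with finite input alphabets and finite-dimensional outputs, and let $r\ge0$. Let $\cA\in\{\mathrm{EA},\mathrm{NS}\}$, or $\cA\in\{\mathrm{SR},\mathrm{EA},\mathrm{NS}\}$ if $T$ is classical. Then, for every admissible $\alpha$,
\begin{align}
\lim_{n\to\infty}-\frac1n\log\Succ^{\cA}_{\mathtt d_\alpha}\conv&=\frac{E_\alpha}{1-\alpha},\label{eq:renyi}\\
\lim_{n\to\infty}-\frac1n\log\Succ^{\cA}_{\Pur}\conv&=2E_{1/2}
=\sup_{1<p<2}\frac{2-p}{p}\Big(rI_{\frac p2}(T)-I_{\frac{p}{2(p-1)}}(W)\Big).\label{eq:pur}
\end{align}
If $T$ is classical, then also
\begin{equation}\label{eq:tv}
\lim_{n\to\infty}-\frac1n\log\Succ^{\cA}_{\TV}\conv=\sup_{0<\alpha<1}E_\alpha.
\end{equation}
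\end{theorem}

Replacing $\alpha$ by $1-\alpha$ in \eqref{eq:tv} gives the form printed in \cite[Theorem~3]{OYB}.

A change of parameters makes the proof easier to read. An \emph{admissible triple} is a vector $\theta=(\alpha,\kappa,\delta)$ of positive numbers with sum one and with $\alpha$ admissible. To it we attach the orders
\[
\gamma=\frac{\alpha}{\alpha+\delta}\in(\alpha,1),\qquad
\beta=\frac{\kappa+\delta}{\kappa}>1,\qquad\text{so that}\quad
(\alpha+\delta)(1-\gamma)=\kappa(\beta-1)=\delta.
\]
The order $\gamma$ is again admissible. The substitution $p=1/(\alpha+\delta)$ turns \eqref{eq:E} into
\begin{equation}\label{eq:E2}
E_\alpha=\sup_{0<\delta<1-\alpha}\delta\big(rI_\gamma(T)-I_\beta(W)\big).
\end{equation}
In particular $0\le E_\alpha\le r\log|Z|$, where the lower bound comes from $\delta\to0$.

\subsection{Converse}

\begin{proposition}\label{prop:converse}
For every NS scheme and every admissible triple,
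\[
\min_sQ_\alpha(T_s\|T'_s)\le e^{-\delta(I_\gamma(T)-I_\beta(W))}.
\]
\end{proposition}

\begin{proof}
Fix a state $\omega$ on $Y$ with $R=\max_xD_\beta(W_x\|\omega)<\infty$, and put $\sigma=\mathcal D(\omega)$. Choose $s$ with $D_\gamma(T_s\|\sigma)\ge I_\gamma(T)$, and write $\rho=T_s$ and $\tau=T'_s$.

Consider the channel that reads $x$ and applies $\Lambda_{x|s}/P(x|s)$, omitting those $x$ with $P(x|s)=0$. By \eqref{eq:NS}, it maps $\sum_xP(x|s)\proj{x}\otimes W_x$ to $\tau$ and $\sum_xP(x|s)\proj{x}\otimes\omega$ to $\sigma$. Data processing gives
\[
Q_\beta(\tau\|\sigma)\le\sum_xP(x|s)Q_\beta(W_x\|\omega)\le e^{(\beta-1)R}.
\]
In particular, the support of $\tau$ lies in that of $\sigma$. Put $\nu=(1-\alpha)/\alpha$. Either $\nu\le1$ or all states on $Z$ commute, so Proposition~\ref{prop:facts}(vi) and (vii) give
\[
\big\|\rho^{\frac12}\tau^{\frac\nu2}\big\|_{2\alpha}
\le\big\|\rho^{\frac12}\sigma^{\frac{\delta}{2\alpha}}\big\|_{2\gamma}
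\big\|\sigma^{-\frac{\delta}{2\alpha}}\tau^{\frac\nu2}\big\|_{2\alpha/\kappa}
\le\big\|\rho^{\frac12}\sigma^{\frac{1-\gamma}{2\gamma}}\big\|_{2\gamma}
\big\|\sigma^{\frac{1-\beta}{2\beta}}\tau^{\frac12}\big\|_{2\beta}^{\nu}.
\]
Raising this to the power $2\alpha$ yields
\[
Q_\alpha(\rho\|\tau)\le Q_\gamma(\rho\|\sigma)^{\alpha+\delta}\,Q_\beta(\tau\|\sigma)^\kappa\le e^{-\delta I_\gamma(T)+\delta R}.
\]
Now take the infimum over $\omega$.
\end{proof}

Apply Proposition~\ref{prop:converse} to $W^{\otimes n}$ and $T^{\otimes\lceil rn\rceil}$. By additivity and \eqref{eq:E2}, every NS scheme has worst-case $Q_\alpha$ at most $e^{-nE_\alpha}$. With \eqref{eq:dist}, this proves ``$\ge$'' in \eqref{eq:renyi}--\eqref{eq:tv} at every blocklength.

\subsection{Achievability}

A \emph{flat part} of a pair of states $(\rho,\sigma)$ is a triple $(\tau,a,b)$, where $\tau=\Pi/\Tr\Pi$ for a nonzero projection $\Pi$, and $a,b>0$ satisfy
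\[
\Pi\rho\Pi\ge a\tau,\qquad\sigma\Pi=b\tau.
\]
Taking traces shows that $a\le\Tr\Pi\rho\le1$ and $b=\Tr\Pi\sigma\le1$. After a mild change of $\sigma$, one flat part accounts for $Q_t(\rho\|\sigma)$ up to logarithmic factors. We use this for both channels.

\begin{lemma}\label{lem:flat}
Let $\sigma_0$ be a state in dimension $d$, and let $L\ge1+\log_2d$. There is a full-rank state $\sigma\ge\sigma_0/4$ such that, for every state $\rho$ and every order $t\in(0,1)\cup(1,\infty)$, the pair $(\rho,\sigma)$ has a flat part $(\tau,a,b)$ with
\[
Q_t(\rho\|\sigma)\le L^{t+2}a^tb^{1-t}.
\]
If $\sigma_0$ and $\rho$ are diagonal, then $\sigma$ and $\tau$ can be taken diagonal.
\end{lemma}

The proof, in Appendix~\ref{app:lemmas}, rounds the eigenvalues of $\sigma_0$ and applies pinching and \eqref{eq:harmonic}.

\subsubsection{Channel coding}

An \emph{$(M,\eta)$-code} for $W$ consists of $M$ inputs and a measurement that identifies each of them with probability at least $\eta>0$.

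\begin{proposition}\label{prop:code}
Let $\beta>1$, $q=\beta/(\beta-1)$ and $L\ge1+\log_2\max\{|\cX|,|Y|\}$. Then $W$ has an $(M,\eta)$-code with $M\le|\cX|$ and
\[
\eta M^{1/q}\ge\frac{e^{I_\beta(W)/q}}{8L^4}.
\]
\end{proposition}

\begin{proof}
By compactness, some POVM $(\Gamma_x)_{x\in\cX}$ maximizes $\sum_xu_x^q$, where $u_x=\Tr W_x\Gamma_x$. Let $C>0$ be the maximum. The operator
\[
\omega_0=\frac1{2C}\sum_xu_x^{q-1}(W_x\Gamma_x+\Gamma_xW_x)
\]
is Hermitian and has trace one. We claim that, for every input $x_0$ and every projection $\Pi$,
\begin{equation}\label{eq:pisier}
(\Tr\Pi W_{x_0})^q\le2qC\Tr\Pi\omega_0.
\end{equation}
Replace each $\Gamma_x$ by $(1-\Pi)\Gamma_x(1-\Pi)$, and then add $\Pi$ to the element labelled $x_0$. The result is a POVM. Expanding the product shows that
\[
u'_x:=\Tr W_x(1-\Pi)\Gamma_x(1-\Pi)\ge u_x-\Tr\Pi(W_x\Gamma_x+\Gamma_xW_x).
\]
The function $y\mapsto y^q$ on $[0,\infty)$ is superadditive and lies above its tangents. Maximality of $C$ therefore gives
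\[
C-(\Tr\Pi W_{x_0})^q\ \ge\ \sum_x(u'_x)^q
\ \ge\ C+q\sum_xu_x^{q-1}(u'_x-u_x)\ \ge\ C-2qC\Tr\Pi\omega_0,
\]
which is \eqref{eq:pisier}. The left side of \eqref{eq:pisier} is nonnegative, so $\omega_0$ is a state.

Let $\omega\ge\omega_0/4$ be the state given by Lemma~\ref{lem:flat}. Choose $x$ with $D_\beta(W_x\|\omega)\ge I_\beta(W)$, and take the flat part $(\tau,a,b)$ of $(W_x,\omega)$ for $t=\beta$. Applying \eqref{eq:pisier} to its projection gives $a^q\le8qCb$. Since $(8q)^{1/q}\le8$,
\[
e^{I_\beta(W)/q}\le Q_\beta(W_x\|\omega)^{1/\beta}\le L^3ab^{-1/q}\le8L^3C^{1/q}.
\]
Finally, label the inputs so that $u_1\ge u_2\ge\cdots$. By \eqref{eq:harmonic}, $C\le LMu_M^q$ for some $M$. Keep the first $M$ inputs and assign the other measurement outcomes arbitrarily. This is the required code, with $\eta=u_M$.
\end{proof}

\subsubsection{One-shot conversion}

A \emph{plan} $\pi$ for $(W,T)$ consists of an $(M,\eta)$-code for $W$, a state $\sigma$ on $Z$, and a flat part $(\tau_s,a_s,b_s)$ of $(T_s,\sigma)$ for each $s$. If $T$ is classical, then $\sigma$ and $\tau_s$ are diagonal. The \emph{cost} of the plan on input $s$ is the vector
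\[
v_\pi(s)=\Big(\log\frac1{a_s},\ \log\frac1\eta,\ \log\frac1{\eta Mb_s}\Big).
\]
Its entries are at least $-\log M$. Tensor products of codes are codes, and tensor products of flat parts are flat parts, with all parameters multiplying. Thus plans can be tensored, and their costs add.

We first show that any prescribed weighted average of the three costs can be made to match the converse.

\begin{proposition}\label{prop:plan}
Let $L=1+\log_2\max\{|\cX|,|Y|,|Z|\}$. For every admissible triple $\theta$ there is a plan $\pi$ with $M\le|\cX|$ such that, for all $s$,
\[
\ip{\theta}{v_\pi(s)}\le\delta\big(I_\gamma(T)-I_\beta(W)\big)+\log(32L^7).
\]
\end{proposition}

\begin{proof}
Let the state $\sigma_0$ maximize the continuous function $\min_sQ_\gamma(T_s\|\cdot)$, whose maximum is $e^{-(1-\gamma)I_\gamma(T)}$. Take $\sigma$ and the flat parts from Lemma~\ref{lem:flat} with $t=\gamma$. By Proposition~\ref{prop:facts}(iii),
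\[
a_s^\gamma b_s^{1-\gamma}\ge\frac{Q_\gamma(T_s\|\sigma)}{L^3}\ge\frac{e^{-(1-\gamma)I_\gamma(T)}}{4L^3}.
\]
Take the code from Proposition~\ref{prop:code}, for which $1/q=\delta/(\kappa+\delta)$. Raise the last display to the power $\alpha+\delta<1$ and the bound on the code to the power $\kappa+\delta<1$. This gives
\[
a_s^\alpha b_s^\delta\ge\frac{e^{-\delta I_\gamma(T)}}{4L^3},\qquad
\eta^{\kappa+\delta}M^\delta\ge\frac{e^{\delta I_\beta(W)}}{8L^4}.
\]
The product of the two left sides is $e^{-\ip{\theta}{v_\pi(s)}}$.
\end{proof}

Next we turn plans into a scheme.

\begin{proposition}\label{prop:scheme}
Let $\cF$ be a nonempty finite family of plans for $(W,T)$. There is an EA scheme, which can be taken SR if $T$ is classical, such that for every $s$ and every $\pi\in\cF$, with $(v_1,v_2,v_3)=v_\pi(s)$,
\begin{align}
-\log Q_\alpha(T_s\|T'_s)&\le\alpha v_1+(1-\alpha)\max\{v_2,v_3\}+\log(2|\cF|)
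&&\text{for admissible }\alpha,\label{eq:costQ}\\
-\log\big(1-\TV(T_s,T'_s)\big)&\le\max\{v_1,v_2,v_3\}+\log(2|\cF|)
&&\text{for classical }T.\label{eq:costTV}
\end{align}
\end{proposition}

\begin{proof}
The parties pick a plan uniformly from $\cF$ using shared randomness. For this plan they hold $M$ copies of the purification $\sum_z|z\rangle\otimes\sqrt\sigma|z\rangle$ of $\sigma$. Let $\Pi_s$ be the projection underlying $\tau_s$. On input $s$, Alice tests her half of each copy with the transpose of $\Pi_s$. Since $\sqrt\sigma\,\Pi_s\sqrt\sigma=b_s\tau_s$, each test accepts independently with probability $b_s$, and acceptance leaves Bob's half in the state $\tau_s$. If $T$ is classical, the parties instead share $M$ independent samples from $\sigma$, and Alice accepts those in the support of $\tau_s$.

Alice uses the code to send the first accepted index, or the index $1$ if there is none. Bob decodes and outputs the copy with the decoded index. Some test accepts with probability at least $1-e^{-Mb_s}\ge\frac12\min\{1,Mb_s\}$. Given Alice's outcomes, Bob decodes correctly with probability at least $\eta$, independently of his copies. All other events contribute positive operators to the output. Hence, for each plan in $\cF$,
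\begin{equation}\label{eq:dom}
T'_s\ge c\,\tau_s,\qquad c=\frac{\eta\min\{1,Mb_s\}}{2|\cF|}=\frac{e^{-\max\{v_2,v_3\}}}{2|\cF|}.
\end{equation}
Now use $\Pi_sT_s\Pi_s\ge a_s\tau_s$ and Proposition~\ref{prop:facts}(iii) and (iv):
\[
Q_\alpha(T_s\|T'_s)\ge c^{1-\alpha}Q_\alpha(T_s\|\tau_s)\ge c^{1-\alpha}\Tr\big(a_s\tau_s^{1/\alpha}\big)^\alpha=a_s^\alpha c^{1-\alpha}.
\]
This is \eqref{eq:costQ}. If $T$ is classical, then $T_s\ge a_s\tau_s$. With \eqref{eq:dom} we get $1-\TV(T_s,T'_s)\ge\min\{a_s,c\}$, which implies \eqref{eq:costTV}.
\end{proof}

\subsubsection{Combining blocks}

Proposition~\ref{prop:plan} bounds an average of the costs, while Proposition~\ref{prop:scheme} asks for a maximum. The following case of Blackwell's theorem~\cite{Blackwell} closes this gap. Its proof is in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:greedy}
Let $G\in\mathbb R$, and let $g_j(s)\in\mathbb R^h$, where $j$ and $s$ range over finite sets. Suppose that for every probability vector $\lambda\in\mathbb R^h$ there is a $j$ with $\ip{\lambda}{g_j(s)}\le G$ for all $s$. Then there is a constant $K$ with the following property. For every $N$ and all $s_1,\dots,s_N$, there are $j_1,\dots,j_N$ such that every entry of $\sum_ig_{j_i}(s_i)$ is at most $NG+K\sqrt N$.
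\end{lemma}

\begin{proof}[Proof of achievability in Theorem~\ref{thm:main}]
We treat two quantities together.
\begin{itemize}
\item For $Q_\alpha$ with $\alpha$ admissible, let $E=E_\alpha$, $h=2$, $\xi_1=(\alpha,1-\alpha,0)$ and $\xi_2=(\alpha,0,1-\alpha)$.
\item For $1-\TV$ with $T$ classical, let $E=\sup_\alpha E_\alpha$, $h=3$, and let $\xi_1,\xi_2,\xi_3$ be the standard basis of $\mathbb R^3$.
\end{itemize}
In each case, the bound of Proposition~\ref{prop:scheme} reads $\max_\ell\ip{\xi_\ell}{v_\pi(s)}+\log(2|\cF|)$. Moreover, every convex combination of the $\xi_\ell$ with positive weights is an admissible triple, and by \eqref{eq:E2} it satisfies $\delta(rI_\gamma(T)-I_\beta(W))\le E$.

\emph{One block.} Fix $k\ge1$ and put $m=\lceil rk\rceil+1$, so that $rk<m\le rk+2$. For $j\in\{1,\dots,k+1\}^h$, write $|j|=\sum_\ell j(\ell)$. Let $\pi_j$ be the plan that Proposition~\ref{prop:plan} provides for $(W^{\otimes k},T^{\otimes m})$ and $\theta=\sum_\ell j(\ell)\xi_\ell/|j|$. For $s\in\cS^m$, let $g_j(s)\in\mathbb R^h$ have the entries $\ip{\xi_\ell}{v_{\pi_j}(s)}$. These entries are at least $-B$, where $B=k\log|\cX|$. By additivity,
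\[
\frac{\ip{j}{g_j(s)}}{|j|}\le G_0:=kE+2\log|Z|+\log(32L^7),\qquad L=1+\log_2\max\{|\cX|^k,|Y|^k,|Z|^m\}.
\]
Given a probability vector $\lambda$, choose $j(\ell)=\lfloor k\lambda_\ell\rfloor+1$. Then $k\lambda_\ell\le j(\ell)$ and $|j|\le k+3$. Since $g_j(s)_\ell+B\ge0$,
\[
k\big(\ip{\lambda}{g_j(s)}+B\big)\le\sum_\ell j(\ell)\big(g_j(s)_\ell+B\big)\le(k+3)(G_0+B).
\]
So the hypothesis of Lemma~\ref{lem:greedy} holds with $G=G_0+3(G_0+B)/k$. As $L$ and $B$ are $O(k)$, we have $G/k\to E$ when $k\to\infty$.

\emph{Many blocks.} Apply Proposition~\ref{prop:scheme} to the family of all products $\pi_{j_1}\otimes\cdots\otimes\pi_{j_N}$, which has at most $(k+1)^{3N}$ members. This defines one scheme for $W^{\otimes kN}\to T^{\otimes mN}$. For any input $(s_1,\dots,s_N)$, evaluate its bound at the member selected by Lemma~\ref{lem:greedy}. Because costs add, the worst-case value of $-\log Q_\alpha$, respectively $-\log(1-\TV)$, is at most
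\begin{equation}\label{eq:final}
NG+K\sqrt N+3N\log(k+1)+\log2,
\end{equation}
where $K$ does not depend on $N$.

Given $n$, take $N=\lfloor n/k\rfloor$. Then $kN\le n$, and $mN\ge\lceil rn\rceil$ for large $n$ because $m>rk$. The parties ignore the spare uses of $W$, Alice pads her input, and Bob discards the extra outputs. By data processing, the bound \eqref{eq:final} remains valid. Divided by $n$, it tends to $(G+3\log(k+1))/k$ as $n\to\infty$, and this tends to $E$ as $k\to\infty$. By \eqref{eq:dist}, the upper limits in \eqref{eq:renyi}--\eqref{eq:tv} are therefore at most the stated values. Together with the converse and the inclusions $\mathrm{SR}\subseteq\mathrm{EA}\subseteq\mathrm{NS}$, this proves the theorem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the channels and error measures of Theorem~\ref{thm:main}, the optimal exponent is attained by rejection sampling followed by an ordinary channel code, with parameters drawn from shared randomness. The proof also explains the shape of the formulas. Under the total variation distance the protocol pays the largest of three costs, which leads to an optimization over a triangle of weights. For a fixed R\'enyi order the first weight is fixed, and only a segment remains.

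We have not tracked the speed of convergence in $n$. The trace distance for quantum targets and channels with quantum inputs are outside the scope of this proof, as they are outside the theorems of~\cite{OYB}.

\appendix

\section{Remaining proofs}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Replace each eigenvalue $y$ of $\sigma_0$ by the smallest integer power of two that is at least $\max\{y,1/d\}$. The new eigenvalues lie in $[1/d,1]$, so they take at most $L$ distinct values. Each is at most $2(y+1/d)$, so the new trace is at most $4$. Normalizing gives a full-rank state $\sigma\ge\sigma_0/4$ whose spectral decomposition $\sigma=\sum_i\mu_iP_i$ has at most $L$ terms.

By Proposition~\ref{prop:facts}(iv) and (v),
\[
Q_t(\rho\|\sigma)\le L^t\sum_i\mu_i^{1-t}\Tr(P_i\rho P_i)^t\le L^{t+1}\max_i\mu_i^{1-t}\Tr(P_i\rho P_i)^t.
\]
Fix a maximizing $i$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $P_i\rho P_i$ on the range of $P_i$. By \eqref{eq:harmonic}, $\Tr(P_i\rho P_i)^t\le Lj\lambda_j^t$ for some $j$. Here $\lambda_j>0$, because $Q_t(\rho\|\sigma)>0$.

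Let $\Pi$ project onto the first $j$ eigenvectors, and put $\tau=\Pi/j$, $a=j\lambda_j$ and $b=j\mu_i$. Then $\Pi\rho\Pi\ge a\tau$, $\sigma\Pi=b\tau$ and $a^tb^{1-t}=j\lambda_j^t\mu_i^{1-t}$, which proves the bound. In the diagonal case, take all eigenvectors from the standard basis.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Subtracting $G$ from every entry of every $g_j(s)$, we may assume that $G=0$. Let $K=\max_{j,s}\|g_j(s)\|$, with the Euclidean norm, and write $R^+$ for the entrywise positive part of a vector $R$. Start from $R_0=0$. At step $i$, the hypothesis provides $j_i$ such that $g=g_{j_i}(s_i)$ satisfies $\ip{R_{i-1}^+}{g}\le0$; any choice works if $R_{i-1}^+=0$. Set $R_i=R_{i-1}+g$. Since $R_i\le R_{i-1}^++g$ entrywise,
\[
\|R_i^+\|^2\le\|R_{i-1}^++g\|^2\le\|R_{i-1}^+\|^2+K^2.
\]
Hence every entry of $R_N$ is at most $\|R_N^+\|\le K\sqrt N$.
\end{proof}

\end{document}
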